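\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Non-Equivalence of Open and Closed Loop Controls with Continuous Data: The Sharp Moduli of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Yong and Zhang used a discontinuous, path dependent payoff to show that the open-loop and closed-loop values of a stochastic control problem, both defined through weak solutions, can differ. We show that they can differ for state dependent problems with bounded continuous data. Suppose that the drift is Lipschitz and that the diffusion coefficient has a concave modulus of continuity $\rho$. Then the two values agree for all such problems in a given state dimension if and only if $\rho$ satisfies the Yamada--Watanabe condition for that dimension. The counterexamples are uniformly non-degenerate, have smooth payoffs, and their HJB equations have classical solutions. The scalar one is time homogeneous and has a gap at every initial time and state. For additive noise in dimension at least four, the exact condition on the drift is Osgood's. If the control is the drift itself and ranges over a convex body, and the noise is uncontrolled and uniformly non-degenerate, the critical H\"older exponent of the diffusion coefficient is $1/2$ in every dimension.

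\section{Introduction}

Fix a horizon $T>0$. For an initial pair $(s,x)\in[0,T)\times\R^n$, we study the controlled stochastic differential equation (SDE)
\begin{equation}\label{SDE}
X_t=x+\int_s^tb(r,X_r,\alpha_r)dr+\int_s^t\sigma(r,X_r,\alpha_r)dB_r,\qquad t\in[s,T],
\end{equation}
where $B$ is a $d$-dimensional Brownian motion and the control $\alpha$ is valued in a set $A$. The aim is to maximize $\E[g(X_T)]$. An {\it open-loop} controller observes the noise $B$, and a {\it closed-loop} controller observes the state $X$. Write $v^o(s,x)$ and $v^c(s,x)$ for their optimal values. We ask how much regularity of the data is needed for
\begin{equation}\label{equal}
v^o=v^c.
\end{equation}

If $b,\sigma$ are Lipschitz in $x$ and $g$ is continuous, \eqref{equal} is classical. Both sides are then the unique viscosity solution of the HJB equation
\begin{equation}\label{HJB}
\partial_tv+\sup_{a\in A}\Big[\frac12{\rm tr}\big(\sigma\sigma^\top(t,x,a)\partial^2_{xx}v\big)+b(t,x,a)\cdot\partial_xv\Big]=0,\qquad v(T,\cdot)=g;
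\end{equation}
see Krylov \cite{Kr}, Fleming--Soner \cite{FS} and El Karoui--Tan \cite{ET}. Yong--Zhang \cite{YZ} found a problem with open-loop value $0$ and closed-loop value $1$. Its payoff is a discontinuous function of the paths of $B$ and $X$, built from the equation of Tsirelson \cite{Ts1}. They related the phenomenon to the discontinuity of the value function, and asked in \cite[Remark 3.3 (i)]{YZ} whether it can occur with state dependent data, or with control in the diffusion.

Equations without strong solutions have appeared in control theory elsewhere. Wang--Zhang \cite{WZ} used the equation of Barlow \cite{Ba} to obtain a problem with an optimal control in the weak formulation and none in the strong one. Such non-attainment does not by itself separate the values. In the problem of Cox--Robinson \cite{CR}, for instance, the optimal feedback equation has no strong solution and the values agree.

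In this paper we answer both parts of the question, with continuous data. Our main example is
\begin{equation}\label{model}
dX_t=\alpha_tdt+\sigma_0(X_t)dB_t,\qquad |\alpha_t|\le1,\qquad g(x)=\cos x,\qquad n=d=1,
\end{equation}
where one may take
\[
\sigma_0(x)=1+\sum_{k\ge0}(k+2)2^{-k-5}\big(1-\cos(4^kx)\big).
\]
This function lies in $[1,3/2]$ and is H\"older continuous of every order below $1/2$. Equation \eqref{HJB} is uniformly parabolic and has the classical solution $v^c$. Nevertheless $v^o(s,x)<v^c(s,x)$ for all $s<T$ and all $x$. There is a similar example in which only the diffusion is controlled.

The loss of regularity in $\sigma_0$ cannot be avoided, and we determine it exactly. For bounded continuous data, with $b$ Lipschitz and $\sigma$ having a concave modulus $\rho$, the identity \eqref{equal} holds for all problems in dimension $n$ if and only if
\begin{equation}\label{YW}
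\int_0^1\frac{dr}{\rho(r)^2}=\infty\quad\text{when }n=1,\qquad\qquad \int_0^1\frac{r\,dr}{\rho(r)^2}=\infty\quad\text{when }n\ge2.
\end{equation}
These are the pathwise uniqueness conditions of Yamada and Watanabe \cite{YW,WY}. Their sufficiency follows from known arguments; our contribution is their necessity. For constant $\sigma$ and $n\ge4$, we show that Osgood's condition plays the same role for $b$. The corresponding example keeps the additive noise and the values $0$ and $1$ of \cite{YZ}, with a smooth state dependent payoff.

Non-existence of strong solutions to the uncontrolled equation is not enough to produce a gap, because a small open-loop drift may restore them. We prove that this happens, in any dimension, for $dX=\alpha\,dt+\sigma(t,X)dB$ when $A$ is a convex body and $\sigma$ is uniformly non-degenerate and H\"older of order above $1/2$. For \eqref{model} we therefore need an estimate that is uniform over all open-loop controls. We take two copies of the state which are conditionally independent given $B$. They receive the same control, and we show that they separate at a rate that no control can reduce. They then reach points at which the optimal actions differ.

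Several ideas are borrowed. The conditionally independent copies come from \cite{YW}, and their approximation through correlated Brownian motions from Tsirelson \cite{Ts2}. Separating scalar solutions by a coefficient that oscillates at all scales is the idea of Barlow \cite{Ba}. Our planar example imitates the rough Brownian flows of Le Jan--Raimond \cite{LR} with finitely many noises, by using one scale at a time, as Depauw \cite{De} did for transport equations. The example with additive noise uses a circular form of Tsirelson's equation; compare \'Emery--Schachermayer \cite{ES} and \cite{CR}.

The setting and the main theorem are given in \S\ref{s2}, and the counterexamples in \S\ref{s3}. In \S\ref{s4} we prove the positive results.

\section{The Problem Formulations}\label{s2}

We assume throughout that

\smallskip
$\bullet$ $A$ is a nonempty compact subset of a Euclidean space;

$\bullet$ $(b,\sigma):[0,T]\times\R^n\times A\to\R^n\times\R^{n\times d}$ and $g:\R^n\to\R$ are bounded and continuous.

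\smallskip\noindent
We write $\FF^B,\FF^X$ for the augmented natural filtrations of $B,X$. The following notions are those of \cite{YZ}.

\begin{definition}
A {\it weak solution} from $(s,x)$ is a triple $(B,X,\alpha)$ on a filtered probability space $(\Omega,\cF,\FF,\PP)$ with the usual conditions, where $B$ is an $\FF$-Brownian motion on $[s,T]$ with $B_s=0$, $X$ and $\alpha$ are progressively measurable, $\alpha$ is $A$-valued, and \eqref{SDE} holds. It is {\it open-loop} if $\alpha$ is $\FF^B$-progressively measurable, {\it closed-loop} if $\alpha$ is $\FF^X$-progressively measurable, and {\it strong} if it is open-loop and $X$ is $\FF^B$-adapted. We set
\begin{align*}
v^o(s,x)&:=\sup\big\{\E[g(X_T)]:\text{open-loop weak solutions from }(s,x)\big\},\\
v^c(s,x)&:=\sup\big\{\E[g(X_T)]:\text{closed-loop weak solutions from }(s,x)\big\}.
\end{align*}
\end{definition}

Both classes are nonempty, since constant controls admit weak solutions by Skorokhod's existence theorem. In an open-loop solution the state need not be a function of $B$.

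A {\it modulus} is a continuous, concave, nondecreasing function $\rho$ on $[0,\infty)$ with $\rho(0)=0$ and $\rho(r)>0$ for $r>0$. A coefficient $\varphi$ {\it has modulus $\rho$} if $|\varphi(t,x,a)-\varphi(t,x',a)|\le C\rho(|x-x'|)$ for some constant $C$. It is {\it Lipschitz} if this holds with $\rho(r)=r$. We call $\sigma$ {\it uniformly non-degenerate} if $\sigma\sigma^\top\ge cI_n$ for some $c>0$.

\begin{theorem}\label{main}
Let $\rho$ be a modulus. In the following classes of problems, $d$ and $A$ are arbitrary.

{\rm(i)} Let $n\ge1$. We have $v^o=v^c$ for all problems in which $b$ is Lipschitz and $\sigma$ has modulus $\rho$ if and only if \eqref{YW} holds. If \eqref{YW} fails, there is such a problem with
\[
\inf_{x\in\R^n}\big[v^c(0,x)-v^o(0,x)\big]>0,
\]
in which $b$ and $g$ are smooth, $\sigma$ is uncontrolled and uniformly non-degenerate, and $v^c$ is a classical solution of \eqref{HJB}. For $n=1$ it can be taken time homogeneous, with the same inequality at every initial time $s<T$.

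{\rm(ii)} Let $n\ge4$. We have $v^o=v^c$ for all problems in which $\sigma$ is constant and $b$ has modulus $\rho$ if and only if $\int_0^1dr/\rho(r)=\infty$. If this integral is finite, there is such a problem with smooth $g:\R^n\to[0,1]$, $v^o(0,0)=0$ and $v^c(0,0)=1$.
\end{theorem}

\begin{remark}\label{verif}
Suppose that \eqref{HJB} has a bounded solution $v\in C^{1,2}$ with bounded derivatives. Then
\[
\Lambda(t,x,a):=-\partial_tv-\tfrac12{\rm tr}(\sigma\sigma^\top\partial^2_{xx}v)-b\cdot\partial_xv\ge0,
\]
and It\^o's formula gives, for every weak solution,
\begin{equation}\label{loss}
v(s,x)-\E[g(X_T)]=\E\int_s^T\Lambda(t,X_t,\alpha_t)dt.
\end{equation}
Thus $v^c(s,x)=v(s,x)$ as soon as $\Lambda$ vanishes along some closed-loop solution. To obtain a gap, we shall bound the right side of \eqref{loss} from below over all open-loop solutions.
\end{remark}

\section{The Counterexamples}\label{s3}

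We start with three lemmas shared by the two non-degenerate examples. The first is a variant of the construction in \cite{YW}; see also \cite[\S5.3.D]{KS}.

\begin{lemma}\label{copies}
Fix an open-loop weak solution from $(s,x)$. For each measurable $\chi:[s,T]\to[0,1]$, there are two weak solutions $(B,X,\alpha)$ and $(B',X',\alpha')$ on one filtered space, each with the law of the given one, such that $d\langle B^i,B'^j\rangle_t=\chi(t)\delta_{ij}dt$ and the following hold.

{\rm(i)} If $\chi\equiv1$, then $B'=B$ and $\alpha'=\alpha$.

{\rm(ii)} If $\chi=0$ on $[s,t)$, then $X_t$ and $X'_t$ are independent.

{\rm(iii)} If $\chi_m\to1$ a.e., the corresponding laws of $(X,X')$ converge weakly to the law for $\chi\equiv1$.
\end{lemma}

\begin{proof}
Write $\alpha_t=\mathsf a(t,B)$, $dt\times d\PP$-a.e., with $\mathsf a$ progressively measurable on path space. Let $\Pi(B,\cdot)$ be the conditional law of $X$ given $B$. The increments of $B$ after $t$ are independent of $\cF_t$. Hence, if a set $E$ of paths depends only on $[s,t]$, then $\Pi(B,E)$ is a.s.\ a function of $B_{[s,t]}$.

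Take a Brownian motion $B''$ independent of $B$, and put $B':=\int\chi\,dB+\int\sqrt{1-\chi^2}\,dB''$. Given $(B,B')$, draw $(X,X')$ from $\Pi(B,\cdot)\otimes\Pi(B',\cdot)$. Set $\alpha:=\mathsf a(\cdot,B)$ and $\alpha':=\mathsf a(\cdot,B')$. The conditional law of $(X,X')_{[s,t]}$ depends only on $(B,B')_{[s,t]}$. This gives (ii). It also shows that the increments of $(B,B')$ after $t$ are independent of $(B,B',X,X')_{[s,t]}$. Both triples have the original law, so both are weak solutions in their joint filtration. Part (i) is clear.

In (iii), $B'\to B$ uniformly in probability, and $B'$ always has the Wiener law. Approximation by continuous functions gives $\Xi(B')\to\Xi(B)$ in $L^2$ for every bounded measurable $\Xi$. So, for bounded measurable $f_1,f_2$,
\[
\E[f_1(X)f_2(X')]=\E[\Pi f_1(B)\,\Pi f_2(B')]\to\E[\Pi f_1(B)\,\Pi f_2(B)].
\]
The laws of $(X,X')$ are tight because their marginals are fixed, and (iii) follows.
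\end{proof}

\begin{lemma}\label{pde}
Let $\sigma_0\ge1$ be even, $2\pi$-periodic and H\"older continuous, and let $\psi:[0,T]\to[0,1]$ be smooth. Then
\[
\partial_tu+\tfrac12\sigma_0^2(x)\partial^2_{xx}u+\psi(t)|\partial_xu|=0,\qquad u(T,x)=\cos x,
\]
has a solution $u\in C^{1,2}([0,T]\times\R)$, even and $2\pi$-periodic in $x$, with $\partial_xu<0$ on $[0,T]\times(0,\pi)$.
\end{lemma}

\begin{proof}
Consider the linear equation $\partial_tu+\frac12\sigma_0^2\partial^2_{xx}u-\psi\partial_xu=0$ on $[0,\pi]$, with zero Neumann data and terminal value $\cos x$. The coefficients are H\"older and the data are compatible, so it has a solution in $C^{1,2}([0,T]\times[0,\pi])$; see \cite[Theorem IV.5.3]{LSU}. The derivative $w=\partial_xu$ is a weak solution of
\[
\partial_tw+\partial_x\big(\tfrac12\sigma_0^2\partial_xw\big)-\psi\partial_xw=0,\qquad w(t,0)=w(t,\pi)=0,\qquad w(T,x)=-\sin x.
\]
The weak and strong maximum principles for divergence form equations give $w<0$ for $0<x<\pi$. The even periodic extension of $u$ has the required properties.
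\end{proof}

The next lemma concerns scalar equations of the form
\begin{equation}\label{scalar}
dX_t=\mu_tdt+\nu_t\sigma_0(X_t)dW_t,\qquad|\mu_t|\le1,\quad\nu_t\in\{1,2\},
\end{equation}
where $W$ is a Brownian motion and $\mu,\nu$ are progressively measurable. It says that two separated solutions have a chance to lie on opposite sides of a given point. For $p\in\R$ and $0<\delta\le\eta/2$, let $K=K(p,\delta,\eta)$ be the set of pairs with one entry in $p-[\delta/6,\eta/2]+2\pi\mathbb Z$ and the other in $p+[\delta/6,\eta/2]+2\pi\mathbb Z$.

\begin{lemma}\label{straddle}
Let $\sigma_0:\R\to[1,3/2]$ be continuous and $2\pi$-periodic. Let $X,X'$ solve \eqref{scalar} on $[t_0,t_0+2h]$ with the same $W,\mu,\nu$. If $h$ is small enough, depending only on $\sigma_0$ and $\delta$, then
\[
\PP\big((X_t,X'_t)\in K\text{ for all }t\in[t_0+h,t_0+2h]\big)\ge\tfrac14e^{-4\pi^2/h}\,\PP\big(\delta\le|X'_{t_0}-X_{t_0}|\le\eta/2\big)^2.
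\]
\end{lemma}

\begin{proof}
Denote the event on the left by $E$ and the one on the right by $E_0$. Put $F(x):=\int_0^xdy/\sigma_0(y)$, so that $2/3\le F'\le1$. Choose an $\cF_{t_0}$-measurable $\Delta\in[0,2\pi]$ with
\[
\tfrac12\big[F(X_{t_0})+F(X'_{t_0})\big]+\Delta\in F(p+2\pi\mathbb Z).
\]
Let $\QQ$ be the Girsanov measure under which $d\tilde W_t=dW_t-\frac{\Delta}{h\nu_t}\one_{[t_0,t_0+h]}(t)dt$ defines a Brownian motion. Then $\QQ=\PP$ on $\cF_{t_0}$, and $\E[(d\QQ/d\PP)^2]\le e^{4\pi^2/h}$.

Set $N_t:=\int_{t_0}^t\mu_rdr+\int_{t_0}^t\nu_r\sigma_0(X_r)d\tilde W_r$, and define $N'$ likewise. By Doob's inequality, for small $h$, the event $E_1$ that $|N|,|N'|\le h^{1/4}$ on $[t_0,t_0+2h]$ satisfies $\QQ(E_1|\cF_{t_0})\ge1/2$. For $Y:=X-N$ we have
\[
\frac d{dt}F(Y_t)=\frac\Delta h\,\frac{\sigma_0(Y_t+N_t)}{\sigma_0(Y_t)}\one_{[t_0,t_0+h]}(t).
\]
Since $\sigma_0$ is uniformly continuous, for small $h$ we obtain on $E_1$ that
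\[
|F(X_t)-F(X_{t_0})-\Delta|\le\delta/6,\qquad t\in[t_0+h,t_0+2h],
\]
and the same for $X'$. On $E_0$ we have $\frac12|F(X'_{t_0})-F(X_{t_0})|\in[\delta/3,\eta/4]$. So, on $E_0\cap E_1$ and at these times, $F(X_t)$ and $F(X'_t)$ are on opposite sides of a point of $F(p+2\pi\mathbb Z)$, at distances in $[\delta/6,\eta/3]$ from it. Hence $E_0\cap E_1\subset E$ and $\QQ(E)\ge\PP(E_0)/2$. Finally, $\QQ(E)^2\le e^{4\pi^2/h}\PP(E)$ by the Cauchy--Schwarz inequality.
\end{proof}

We now build the coefficient of the scalar example. Let $\rho$ be a modulus with $\int_0^1\rho(r)^{-2}dr<\infty$. There are positive numbers $c_k$, $k\ge0$, such that
\begin{equation}\label{ck}
c_0\le\frac1{16},\qquad\frac13\le\frac{c_{k+1}}{c_k}\le\frac34,\qquad c_k\le C\rho(4^{-k}),\qquad\sum_k4^{-k}c_k^{-2}<\infty.
\end{equation}
Indeed, $a_k:=4^{-k}\rho(4^{-k})^{-2}$ is summable because $\rho$ is nondecreasing. So is $\tilde a_k:=\sum_j2^{-|j-k|}a_j\ge a_k$, and $\tilde a_{k+1}/\tilde a_k\in[1/2,2]$. A small multiple of $2^{-k}\tilde a_k^{-1/2}$ therefore satisfies \eqref{ck}. Define
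\begin{equation}\label{sigma0}
\sigma_0(x):=1+\sum_{k\ge0}c_k\big(1-\cos(4^kx)\big)\in[1,3/2].
\end{equation}

\begin{lemma}\label{rough}
The function \eqref{sigma0} is H\"older continuous and has modulus $\rho$. There is an absolute constant $\theta\in(0,1)$ with the following property. If $\ell=4^{-k}$, $x\in\R$ and $\ell/4\le|z|\le\ell$, then for some $y\in[x,x+2\pi\ell]$, depending measurably on $(x,z)$,
\begin{equation}\label{lower}
|\sigma_0(y'+z')-\sigma_0(y')|\ge c_k/32\qquad\text{whenever }|y'-y|\le\theta\ell,\ |z'-z|\le\theta\ell.
\end{equation}
\end{lemma}

\begin{proof}
For $|x-x'|\le4^{-k}$, \eqref{ck} gives
\begin{equation}\label{upper}
|\sigma_0(x)-\sigma_0(x')|\le\sum_{j\le k}c_j4^{j-k}+2\sum_{j>k}c_j\le10c_k.
\end{equation}
The first assertion follows, since $c_k\le(3/4)^k$ and $c_k\le3C\rho(4^{-k-1})$. Next, write
\[
G(y):=\sigma_0(y+z)-\sigma_0(y)=\sum_j2c_j\sin(4^jz/2)\sin\big(4^j(y+z/2)\big).
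\]
Let $y_0\in[x,x+\pi\ell)$ be the point with $|\sin(4^k(y_0+z/2))|=1$. In $G(y_0)-G(y_0+\pi\ell)$ the terms with $j>k$ cancel. The term with $j=k$ has absolute value $4c_k|\sin(z/2\ell)|\ge\frac4\pi c_k|z|/\ell$. The terms with $j<k$ contribute at most
\[
\sum_{j<k}c_j16^j\pi\ell|z|\le\pi c_k\frac{|z|}\ell\sum_{i\ge1}\Big(\frac3{16}\Big)^i=\frac{3\pi}{13}c_k\frac{|z|}\ell.
\]
As $\frac4\pi-\frac{3\pi}{13}>\frac12$, we have $|G(y)|\ge c_k/16$ for $y=y_0$ or $y=y_0+\pi\ell$. Choose $N$ with $20(3/4)^N\le1/32$ and put $\theta:=4^{-N}/2$. Then \eqref{lower} follows from \eqref{upper} with $k+N$ in place of $k$.
\end{proof}

The following estimate is the main step. The two solutions may use different controls, and the constants do not depend on the correlation.

\begin{lemma}\label{separate}
Let $\sigma_0$ be given by \eqref{sigma0}. On one filtered space, let $X$ and $X'$ solve \eqref{scalar} on $[s,T]$ with data $(W,\mu,\nu)$ and $(W',\mu',\nu')$. Suppose that $X_s=X'_s$ and $d\langle W,W'\rangle_t=\chi dt$ for a constant $\chi\in[0,1)$. Then, with $T':=(s+T)/2$,
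\begin{equation}\label{occupation}
\E\int_s^{T'}\one_{\{|X'_t-X_t|<4^{-k}\}}dt\le C\sum_{j\ge k}4^{-j}c_j^{-2},\qquad k\ge k_0,
\end{equation}
where $C$ and $k_0$ depend only on $s$ and $T$.
\end{lemma}

\begin{proof}
The drift of $D:=X'-X$ is bounded by $2$. Since $\sigma_0\in[1,3/2]$, we have $|\nu'\sigma_0(x')-\nu\sigma_0(x)|\ge|\sigma_0(x')-\sigma_0(x)|$ for all $\nu,\nu'\in\{1,2\}$. Hence
\begin{equation}\label{qv}
\frac{d\langle D\rangle_t}{dt}\ge\big|\sigma_0(X_t+D_t)-\sigma_0(X_t)\big|^2+2(1-\chi).
\end{equation}
For $\ell>0$, apply It\^o's formula to $f(D)$, where $f\in C^2$, $f''\ge\one_{[-2\ell,2\ell]}$ and $|f'|\le3\ell$. This yields
\begin{equation}\label{local}
\E\int_s^T\one_{\{|D_t|\le2\ell\}}d\langle D\rangle_t\le6\ell\big(\E|D_T|+2T\big)\le C\ell.
\end{equation}
Letting $\ell\to0$, and using \eqref{qv} and $\chi<1$, we see that $\{t:D_t=0\}$ is a.s.\ Lebesgue null.

Now let $\ell=4^{-k}$, with $k$ so large that $8\ell\le\theta$ and $2\ell^2\le T-T'$. Fix $t\in[s,T']$ and work on the event $E_t:=\{\ell/4\le|D_t|\le\ell\}$. Let $y$ be the point of Lemma \ref{rough} for $(x,z)=(X_t,D_t)$. Let $H$ be the event that $X$ first hits $y$ after $t$ at a time $\tau\le t+\ell^2$, and stays within $\theta\ell$ of $y$ during $[\tau,\tau+\theta'\ell^2]$. We claim that
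\begin{equation}\label{hit}
\PP(H|\cF_t)\ge q_0\quad\text{on }E_t,
\end{equation}
for absolute constants $\theta',q_0\in(0,1)$. Indeed, $1\le d\langle X\rangle_r/dr\le9$. By the Dambis--Dubins--Schwarz theorem, the conditional probability of hitting $y$ in time is at least the probability that a standard Brownian motion reaches $8\ell$ by time $\ell^2$, which does not depend on $\ell$. By Doob's inequality, the second requirement has conditional probability at least $1/2$ given $\cF_\tau$, if $\theta'$ is small. This proves \eqref{hit}.

Define
\[
\zeta:=\inf\{r\ge t:|D_r-D_t|=\theta\ell\}\wedge(t+2\ell^2),\qquad Q_t:=\E\big[\langle D\rangle_\zeta-\langle D\rangle_t\,\big|\,\cF_t\big].
\]
If $\zeta<t+2\ell^2$, the martingale part of $D$ has moved by at least $\theta\ell-4\ell^2\ge\theta\ell/2$ between $t$ and $\zeta$. If $\zeta=t+2\ell^2$ and $H$ occurs, then \eqref{lower} and \eqref{qv} apply throughout $[\tau,\tau+\theta'\ell^2]$. Therefore
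\[
Q_t\ge\frac{\theta^2\ell^2}4\,\PP(\zeta<t+2\ell^2|\cF_t),\qquad
Q_t\ge\Big(\frac{c_k}{32}\Big)^2\theta'\ell^2\,\PP(H,\ \zeta=t+2\ell^2|\cF_t).
\]
By \eqref{hit}, one of these two probabilities is at least $q_0/2$. Thus $Q_t\ge c\,c_k^2\ell^2$ on $E_t$, for an absolute constant $c>0$. On $E_t$ we also have $|D|\le2\ell$ during $[t,\zeta]$. Fubini's theorem and \eqref{local} now give
\[
c\,c_k^2\ell^2\int_s^{T'}\PP(E_t)dt\le\E\int_s^{T'}\!\!\int_t^{t+2\ell^2}\one_{\{|D_r|\le2\ell\}}d\langle D\rangle_r\,dt\le2C\ell^3.
\]
Summing over the scales, and recalling that $D$ spends no time at $0$, we obtain \eqref{occupation}.
\end{proof}

\begin{example}\label{ex1}
Assume $\int_0^1\rho(r)^{-2}dr<\infty$, and let $\sigma_0$ be given by \eqref{sigma0}. Let $n=d=1$, and consider either of the following problems.

(a) {\it Drift control:} $A=[-1,1]$, $dX_t=\alpha_tdt+\sigma_0(X_t)dB_t$, and $g(x)=\cos x$.

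(b) {\it Diffusion control:} $A=\{1,2\}$, $dX_t=\alpha_t\sigma_0(X_t)dB_t$, and $g$ is the periodic $C^2$ function constructed below.

\noindent Then $v^c$ is a classical solution of \eqref{HJB}, and
\[
\inf_{x\in\R}\big[v^c(s,x)-v^o(s,x)\big]>0\qquad\text{for every }s\in[0,T).
\]
\end{example}

\begin{proof}
We first find $v^c$. In case (a), let $v$ be the function of Lemma \ref{pde} with $\psi\equiv1$. Then $\Lambda=|\partial_xv|-a\partial_xv$. Put $p:=0$ and $\eta:=\pi$.

In case (b), for $p\in(0,\pi)$, let $\lambda_1(p)$ and $\lambda_2(p)$ be the principal eigenvalues of $-\frac12\sigma_0^2\partial^2_{xx}$ on $[0,p]$ and of $-2\sigma_0^2\partial^2_{xx}$ on $[p,\pi]$. In both problems the boundary condition is Dirichlet at $p$ and Neumann at the other end. These eigenvalues are continuous in $p$ and comparable to $p^{-2}$ and $(\pi-p)^{-2}$, respectively. So for some $p$ they have a common value $\lambda>0$. Join the positive eigenfunction on $[0,p]$ to the negative one on $[p,\pi]$, scaled so that the first derivatives agree at $p$. Both second derivatives vanish there, so the even $2\pi$-periodic extension $g$ is $C^2$. For $v(t,x):=e^{-\lambda(T-t)}g(x)$ we find
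\[
\Lambda=\lambda|v|(a^2-1)\quad\text{where }g\ge0,\qquad\Lambda=\lambda|v|(1-a^2/4)\quad\text{where }g\le0.
\]
Thus $v$ solves \eqref{HJB}. Put $\eta:=\min(p,\pi-p)$.

In both cases $\Lambda(t,x,a^*(x))=0$ for a Borel function $a^*$. The feedback equation has bounded Borel coefficients and is uniformly non-degenerate, so it has a weak solution \cite[Theorem 2.6.1]{Kr}. By Remark \ref{verif}, $v^c=v$. Moreover, no action makes $\Lambda(t,\cdot,a)$ vanish both at a point of $(p-\eta,p)$ and at a point of $(p,p+\eta)$. By compactness and periodicity, for each $\delta\in(0,\eta/2]$,
\begin{equation}\label{conflict}
\Lambda_\delta:=\inf\big\{\Lambda(t,x,a)+\Lambda(t,x',a):t\in[0,T],\ (x,x')\in K(p,\delta,\eta),\ a\in A\big\}>0.
\end{equation}

Now take any open-loop solution from $(s,x)$. Lemma \ref{separate} applies to its copies from Lemma \ref{copies} for every constant $\chi<1$. The time integral in \eqref{occupation} is a lower semicontinuous function of the paths. By Lemma \ref{copies} (iii), \eqref{occupation} therefore holds for $\chi\equiv1$ as well. From now on we use these copies, which have the same noise and the same control.

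Since the coefficients are bounded, there is $h_0\in(0,T'-s]$ with $\PP(|X'_t-X_t|>\eta/2)\le1/4$ for $t\le s+h_0$. Choose $k\ge k_0$ such that $\delta:=4^{-k}\le\eta/2$ and the right side of \eqref{occupation} is at most $h_0/4$. Then, for some $t_0\in[s,s+h_0]$,
\[
\PP\big(\delta\le|X'_{t_0}-X_{t_0}|\le\eta/2\big)\ge1/2.
\]
Fix $h\le(T-s)/4$ as in Lemma \ref{straddle}. The numbers $h_0,\delta,h$ depend neither on $x$ nor on the solution. Applying \eqref{loss} to both copies, and then \eqref{conflict} and Lemma \ref{straddle}, we get
\[
v^c(s,x)-\E[g(X_T)]=\frac12\E\int_s^T\big[\Lambda(t,X_t,\alpha_t)+\Lambda(t,X'_t,\alpha_t)\big]dt\ge\frac{h\Lambda_\delta}{32}e^{-4\pi^2/h}.\qedhere
\]
\end{proof}

In the plane a much smaller loss of regularity is enough. Suppose that $\int_0^1r\rho(r)^{-2}dr<\infty$. This allows, for example, $\rho(r)=r\log(1/r)$ near $0$. Put
\[
\rho_k:=\rho(2^{-k}),\qquad h_k:=32\cdot4^{-k}\rho_k^{-2},\qquad t_k:=\sum_{j\ge k}h_j.
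\]
The series converges because $\rho$ is nondecreasing. Fix $k_1$ with $t_{k_1}\le\min(1,T/2)$ and $\rho_{k_1}\le1/8$. Define
\[
q(t):=\rho_k\sin\frac{\pi(t-t_{k+1})}{h_k},\qquad L(t):=2^k,\qquad t\in(t_{k+1},t_k],\quad k\ge k_1,
\]
and $q:=0$, $L:=1$ at all other times. Let $e_j:=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$, $j=1,2,3$, and let $e_j^\perp$ be $e_j$ rotated by $\pi/2$. Let $\psi:[0,T]\to[0,1]$ be smooth, zero on $[0,T/2]$ and positive on $(T/2,T]$.

\begin{example}\label{ex2}
Let $n=2$, $d=8$, $A=[-1,1]^2$ and $g(x)=\cos x_1+\cos x_2$. Write $B=(W,(V^j,\tilde V^j)_{j\le3})$, with $W$ two dimensional, and consider
\begin{align*}
dX_t={}&\psi(t)\alpha_tdt+\sqrt{1-\tfrac32q(t)^2}\,dW_t\\
&+q(t)\sum_{j=1}^3e_j^\perp\Big[\cos\big(L(t)e_j\cdot X_t\big)dV^j_t+\sin\big(L(t)e_j\cdot X_t\big)d\tilde V^j_t\Big].
\end{align*}
Then $\sigma$ is continuous, has modulus $\rho$, and satisfies $\sigma\sigma^\top=I_2$. The function $v^c$ is a classical solution of \eqref{HJB}, and $\inf_x[v^c(0,x)-v^o(0,x)]>0$.
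\end{example}

\begin{proof}
The function $q$ is continuous and vanishes at $0$ and at each $t_k$, so $\sigma$ is continuous. We have $\sigma\sigma^\top=I_2$ because $\sum_je_j^\perp(e_j^\perp)^\top=\frac32I_2$. For $t\in(t_{k+1},t_k]$,
\begin{equation}\label{increment}
|\sigma(t,x+z)-\sigma(t,x)|^2=4q(t)^2\sum_j\sin^2(2^{k-1}e_j\cdot z)\le12\rho_k^2\min(2^k|z|,1)^2\le12\rho(|z|)^2,
\end{equation}
since $\rho$ is concave and nondecreasing. Let $u$ be the function of Lemma \ref{pde} with $\sigma_0\equiv1$. Then $v(t,x):=u(t,x_1)+u(t,x_2)$ solves \eqref{HJB}, with
\[
\Lambda(t,x,a)=\psi(t)\sum_{i=1}^2\big[|\partial_xu(t,x_i)|-a_i\partial_xu(t,x_i)\big].
\]
The feedback $\alpha^i_t=-{\rm sgn}(\sin X^i_t)$ admits a weak solution by Girsanov's theorem. Hence $v^c=v$.

Take any open-loop solution from $(0,x)$. For $m>k_1$, form its copies with $\chi=\one_{[t_m,T]}$, and let $D:=X'-X$ and $\Phi(z):=1/|z|$. Each copy is a planar Brownian motion up to time $T/2$. By Lemma \ref{copies} (ii), $D_{t_m}$ is centered Gaussian with covariance $2t_mI_2$. Thus
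\begin{equation}\label{start}
\E\Phi(D_{t_m})=\tfrac12\sqrt{\pi/t_m}\le h_m^{-1/2}\le2^m.
\end{equation}

Let $k_1\le k<m$. On $(t_{k+1},t_k]$ the copies have no drift and have the same noise increments. Let $\vartheta_j$ be the angle between $e_j$ and $z\ne0$. The Hessian of $\Phi$ is $|z|^{-3}(3zz^\top/|z|^2-I_2)$, so the drift of $\Phi(D_t)$ at $D_t=z$ equals
\[
\frac{q(t)^2}{2|z|^3}\sum_j4\sin^2\big(2^{k-1}|z|\cos\vartheta_j\big)\big(3\sin^2\vartheta_j-1\big).
\]
We have $|4\sin^2(y/2)-y^2|\le|y|^3$ for all real $y$. Also $\sum_j\cos^2\vartheta_j=\frac32$ and $\sum_j\cos^2\vartheta_j\sin^2\vartheta_j=\frac38$. The drift is therefore at most
\[
\frac{q(t)^2}{2|z|^3}\Big(-\frac38\,4^k|z|^2+6\cdot8^k|z|^3\Big)=-\frac3{16}4^kq(t)^2\big(\Phi(z)-16\cdot2^k\big).
\]
Consequently
\[
\exp\Big(\frac3{16}4^k\int_{t_{k+1}}^tq(r)^2dr\Big)\big(\Phi(D_t)-16\cdot2^k\big)
\]
is a local supermartingale, bounded below, until $D$ hits $0$. In particular $D$ does not hit $0$. The exponent equals $3$ at $t=t_k$. So the numbers $y_k:=2^{-k}\E\Phi(D_{t_k})$ satisfy
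\[
y_k\le16+2e^{-3}y_{k+1}\le16+\tfrac12y_{k+1}.
\]
By \eqref{start}, $y_{k_1}\le32$. Since $D$ is constant on $[t_{k_1},T/2]$, we conclude that $\E\Phi(D_{T/2})\le2^{k_1+5}$ for every $m$.

With $\Phi(0):=\infty$, the function $\Phi$ is lower semicontinuous. By Lemma \ref{copies} (iii), the last bound also holds for the copies with $\chi\equiv1$. For these copies, \eqref{increment} gives $\E|D_{T/2}|^2\le12\rho_{k_1}^2t_{k_1}\le3/16$. With $\delta:=2^{-k_1-8}$, Markov's inequality yields $\PP(2\delta\le|D_{T/2}|\le\pi/2)\ge1/2$. Hence, for $i=1$ or $i=2$,
\[
\PP\big(\delta\le|D^i_{T/2}|\le\pi/2\big)\ge1/4.
\]
After time $T/2$, the $i$-th coordinates of both copies solve $dX^i_t=\psi(t)\alpha^i_tdt+dW^i_t$. Apply Lemma \ref{straddle} with $\sigma_0\equiv1$, $p=0$, $\eta=\pi$, $t_0=T/2$ and a fixed small $h$. When $t\in[t_0+h,t_0+2h]$ and $(x_i,x'_i)\in K$, the sum $\Lambda(t,x,a)+\Lambda(t,x',a)$ has a positive lower bound. As in Example \ref{ex1}, \eqref{loss} now gives a positive lower bound for $v^c(0,x)-\E[g(X_T)]$, independent of $x$ and of the solution.
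\end{proof}

\begin{remark}\label{pad}
In Examples \ref{ex1} and \ref{ex2} we may append coordinates $dX^i_t=\alpha^i_tdt+dB^i_t$, with new Brownian motions and $|\alpha^i_t|\le1$, on which $g$ does not depend. The proofs are unchanged, because Lemma \ref{copies} is applied to the whole of $B$ and all the estimates concern the original coordinates.
\end{remark}

Our last example has additive noise. Suppose that $\int_0^1dr/\rho(r)<\infty$, and define $z_*>0$ by $\int_0^{z_*}dz/\rho(z\wedge1)=T$. Identify $\R^2$ with $\mathbb C$, put $c:=1/(2T+1)$, and for $t>0$ set
\[
M(t,w):=\frac2t+\frac{i\tanh w}{t^2},\qquad f(t,w,y,a):=e^{-1/t}\,\frac{(|y|^2-c^2t^4)^2+|a-M(t,w)y|^2}{1+|y|^4}.
\]
With $f:=0$ at $t=0$, the function $f$ is smooth and bounded, with bounded derivatives, for $|a|\le1$.

\begin{example}\label{ex3}
Let $n=4$, $d=1$, $A=\{a\in\mathbb C:|a|\le1\}$, and let $X=(W,Y,Z)\in\R\times\mathbb C\times\R$ satisfy
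\[
dW_t=dB_t,\qquad dY_t=\alpha_tdt,\qquad dZ_t=\big[f(t,W_t,Y_t,\alpha_t)+\rho(Z_t^+\wedge1)\big]dt.
\]
Let $g=g(z)$ be smooth and $[0,1]$-valued, with $g(0)=1$ and $g=0$ on $[z_*,\infty)$. Then $b$ has modulus $\rho$, and $v^o(0,0)=0<1=v^c(0,0)$.
\end{example}

\begin{proof}
The claim on $b$ holds because $\rho$ is subadditive and $r\wedge1\le C\rho(r)$.

Let $U$ be uniform on the unit circle and independent of $B$. Put $Y_0:=0$ and, for $t>0$,
\[
\xi_t:=U\exp\Big(-i\int_t^T\frac{\tanh B_r}{r^2}dr\Big),\qquad Y_t:=ct^2\xi_t,\qquad\alpha_t:=M(t,B_t)Y_t.
\]
Each $\xi_t$ is uniform conditionally on $B$, hence independent of $B$. The path of $(B,Y)$ on $[0,t]$ is a function of $B_{[0,t]}$ and $\xi_t$. So $B$ is a Brownian motion in the filtration of $(B,Y)$. We have $|\alpha_t|\le c(2t+1)\le1$, $dY_t=\alpha_tdt$, and $f(t,B_t,Y_t,\alpha_t)=0$. Taking $Z\equiv0$ gives a closed-loop solution with payoff $1$.

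Now take an open-loop solution from $(0,0)$. Then $\xi_r:=Y_r/(cr^2)$ is a function of $B_{[0,r]}$. Fix $t>0$, and let $E$ be the set of Brownian paths for which $\int_0^tf(r,B_r,Y_r,\alpha_r)dr=0$. On $E$,
\begin{equation}\label{phase}
|\xi_t|=1,\qquad\xi_t=\xi_\e\exp\Big(i\int_\e^t\frac{\tanh B_r}{r^2}dr\Big),\qquad0<\e<t.
\end{equation}
Choose a smooth $\varphi\ge0$ supported in $(1,2)$ with $\int\varphi(r)r^{-2}dr=1$, and put $\varphi_\e(r):=\e\varphi(r/\e)$. Then $\int\varphi_\e(r)r^{-2}dr=1$, and $\int|\varphi_\e'|^2dr\to0$ as $\e\to0$. By the Cameron--Martin theorem, the law of $B+\varphi_\e$ tends to that of $B$ in total variation. Approximation by continuous functions then gives $\Xi(B+\varphi_\e)\to\Xi(B)$ in probability for every measurable $\Xi$, in particular for $\one_E$ and $\xi_t$.

The shift does not change $\xi_\e$. If $2\e<t$ and both $B$ and $B+\varphi_\e$ lie in $E$, then \eqref{phase} gives
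\[
\xi_t(B+\varphi_\e)=\xi_t(B)\exp\Big(i\int_\e^{2\e}\frac{\tanh(B_r+\varphi_\e(r))-\tanh B_r}{r^2}dr\Big).
\]
The integral tends to $\tanh'(0)=1$. Thus $\xi_t=e^i\xi_t$ a.s.\ on $E$, and so $E$ is null. It follows that a.s.\ $Z_t>0$ for all $t>0$. Since $dZ_t/dt\ge\rho(Z_t\wedge1)$, we obtain $\int_0^{Z_T}dz/\rho(z\wedge1)\ge T$. Hence $Z_T\ge z_*$, and the payoff is $0$.
\end{proof}

\begin{remark}
(i) If we delete the term $\rho(Z_t^+\wedge1)$ and take $g=\one_{\{z\le0\}}$, the same proof gives the values $0$ and $1$ with smooth state dependent coefficients. So the continuity of $g$ cannot be dropped from Theorem \ref{main} when $n\ge4$.

(ii) We do not know whether Example \ref{ex2} can be made time homogeneous for every modulus it covers, nor the exact condition on $b$ in Theorem \ref{main} (ii) when $n\le3$.
\end{remark}

\section{Some further discussions}\label{s4}

We turn to conditions under which there is no gap. The first result combines the uniqueness estimates of \cite{YW,WY} and Fang--Zhang \cite{FZ} with approximation by step controls as in \cite{Kr}. We include the proof for completeness.

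\begin{proposition}\label{suff}
We have $v^o=v^c$ in each of the following cases.

{\rm(a)} $n=1$, $b$ is Lipschitz, and $\sigma$ has a modulus $\rho$ with $\int_0^1\rho(r)^{-2}dr=\infty$.

{\rm(b)} For a continuous nondecreasing $\kappa$, positive on $(0,1]$ and with $\int_0^1du/\kappa(u)=\infty$, we have
\[
|x-x'|\,|b(t,x,a)-b(t,x',a)|+|\sigma(t,x,a)-\sigma(t,x',a)|^2\le\kappa(|x-x'|^2),\qquad|x-x'|\le1.
\]
\end{proposition}

\begin{proof}
Let $(B,X,\alpha)$ and $(B,X',\alpha')$ be weak solutions from $(s,x)$ on the same filtered space. Put $D:=X'-X$ and
\[
R:=\E\int_s^T\Big[|b(t,X_t,\alpha'_t)-b(t,X_t,\alpha_t)|+|\sigma(t,X_t,\alpha'_t)-\sigma(t,X_t,\alpha_t)|^2\Big]dt.
\]
In case (a), for each $\e>0$ there is $f\in C^2(\R)$ with $f''$ bounded, $0\le f''(y)\rho(|y|)^2\le\e$, $|f'|\le1$ and $|y|-\e\le f(y)\le|y|$; see \cite[Proposition 5.2.13]{KS}. It\^o's formula and Gronwall's inequality give $\sup_t\E|D_t|\le C\e+C_\e R$. In case (b), the function $f_\e(u):=\int_0^udy/(\e+\kappa(y))$ is concave and $C^1$. Apply the It\^o--Tanaka formula to $f_\e(|D|^2)$, stopped when $|D|$ reaches $\delta\le1$. This gives
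\[
f_\e(\delta^2)\,\PP\big(\sup_t|D_t|\ge\delta\big)\le2T+2R/\e,
\]
and $f_\e(\delta^2)\to\infty$ as $\e\to0$. In both cases $D\equiv0$ if $R=0$, and $D_T\to0$ in probability as $R\to0$.

By the Yamada--Watanabe theorem, each constant control $a$ thus has a unique strong solution $X^{t,y,a}$ from $(t,y)$, measurable in $y$. Now fix any weak solution. Its control is a limit in $dt\times d\PP$-measure of adapted step controls with finitely many values \cite[Lemma 3.2.6]{Kr}. Each of these has a solution on the same space. Along the approximation $R\to0$, so the payoffs converge.

For a partition $s=s_0<\dots<s_N=T$ and a finite set $A_0\subset A$, define $V_N:=g$ and
\[
V_i(y):=\max_{a\in A_0}\E\big[V_{i+1}(X^{s_i,y,a}_{s_{i+1}})\big].
\]
Every adapted $A_0$-valued step control on this partition has payoff at most $V_0(x)$. This bound is attained by using a Borel maximizer $a_i(X_{s_i})$ on $[s_i,s_{i+1})$, and the resulting solution is both strong and closed-loop. Hence $v^o$ and $v^c$ both equal the supremum over all weak solutions.
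\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Sufficiency in (i) follows from Proposition \ref{suff} (a) when $n=1$. When $n\ge2$, use (b) with $\kappa(u)=C\rho(\sqrt u)^2$, noting that $r\le C\rho(r)$ on $[0,1]$. For sufficiency in (ii), use (b) with $\kappa(u)=C\sqrt u\,\rho(\sqrt u)$. The remaining assertions of (i) follow from Examples \ref{ex1} (a) and \ref{ex2} and Remark \ref{pad}. Those of (ii) follow from Example \ref{ex3}, with constant coordinates appended if $n>4$.
\end{proof}

In Example \ref{ex2} the control is switched off while the two copies separate. If it can act at all times and in all directions, a much weaker condition on $\sigma$ suffices.

\begin{proposition}\label{full}
Let $A\subset\R^n$ be compact and convex with nonempty interior, and let $b(t,x,a)=a$. Let $\sigma=\sigma(t,x)$ be uniformly non-degenerate, with $|\sigma(t,x)-\sigma(t,x')|\le C_0|x-x'|^\beta$ for some $C_0>0$ and $\beta\in(1/2,1]$. Then $v^o=v^c$, and this value is the supremum over strong solutions.
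\end{proposition}

\begin{proof}
By \cite[Proposition 4.2]{YZ}, $v^o\le v^c$ for state dependent problems in which the sets $\{(b,\sigma\sigma^\top)(t,x,a):a\in A\}$ are convex. It therefore suffices to take any weak solution $(B,X,\alpha)$ and to find strong solutions whose payoffs are almost as large. We may assume that $0\le g\le1$.

Let $a_0$ be an interior point of $A$, and let $\eta\in(0,1)$. By non-degeneracy and Girsanov's theorem, we can replace $\alpha$ by $(1-\eta)\alpha+\eta a_0$, changing the payoff by $O(\eta)$. So we may assume that $\alpha$ is valued in a compact set $A'\ni a_0$ contained in the interior of $A$. Fix a small $\e\in(0,1)$, and put $g_\e(y):=\min_{|y'-y|\le2\e}g(y')$.

{\it Step 1: an approximate solution.} For bounded progressively measurable $\alpha^0$ and $\Sigma^0$, with $\alpha^0$ valued in $A'$, write
\[
X^0_t:=x+\int_s^t\alpha^0_rdr+\int_s^t\Sigma^0_rdB_r,\qquad\tau_{-1}:=\inf\big\{t:|\sigma(t,X^0_t)-\Sigma^0_t|>C_0(2\e)^\beta\big\}\wedge T.
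\]
Take adapted step processes $\alpha^0$ approximating $\alpha$, and on the same partitions let $\Sigma^0_t:=\sigma(s_i,X_{s_i})$ for $t\in[s_i,s_{i+1})$. As the approximation improves and the mesh tends to $0$, $X^0\to X$ and $\Sigma^0\to\sigma(\cdot,X)$ uniformly in probability. We can thus arrange that
\begin{equation}\label{approx}
\E\big[g_\e(X^0_T)\one_{\{\tau_{-1}=T\}}\big]\ge\E[g_\e(X_T)]-\e.
\end{equation}
Given $B$ and the earlier values of $(\alpha^0,\Sigma^0)$, the conditional law of $(\alpha^0_{s_i},\Sigma^0_{s_i})$ depends on $B$ only through $B_{[s,s_i]}$. So the same joint law is realized by functions of $(B_{[s,s_i]},U_0,\dots,U_i)$, where the $U_i$ are independent uniform variables, independent of $B$. By Fubini's theorem we can freeze the $U_i$ and keep \eqref{approx}. Hence we may take $\alpha^0$ and $\Sigma^0$ to be $\FF^B$-progressively measurable.

{\it Step 2: correction by a small drift.} Put $\gamma:=\beta-\frac12$, $\e_m:=2^{-m}\e$ and $\lambda_m:=\e_m^{\gamma-1}$. For $m\ge0$ define successively
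\begin{gather*}
dD^m_t=-\lambda_mD^m_tdt+\big[\sigma(t,X^m_t)-\Sigma^m_t\big]dB_t,\qquad D^m_s=0,\\
X^{m+1}:=X^m+D^m,\qquad\alpha^{m+1}:=\alpha^m-\lambda_mD^m,\qquad\Sigma^{m+1}:=\sigma(\cdot,X^m).
\end{gather*}
All these processes are $\FF^B$-adapted, and $dX^m=\alpha^mdt+\Sigma^mdB$. Let $\tau_m:=\tau_{m-1}\wedge\inf\{t:|D^m_t|\ge\e_m\}$. Before $\tau_{m-1}$, the diffusion coefficient of $D^m$ is bounded by $C_0(2\e_m)^\beta$. With $p:=4/\gamma$, the drift of $|D^m|^p$ is then at most
\[
-p\lambda_m|D^m|^p+C\e_m^{2\beta}|D^m|^{p-2}\le C\e_m^{p\beta}\lambda_m^{1-p/2}.
\]
Optional stopping gives
\[
\PP(\tau_m<\tau_{m-1})\le C\e_m^{p\beta-p}\lambda_m^{1-p/2}=C\e_m^{1+\gamma}.
\]
So the $\FF^B$-stopping time $\tau:=\lim_m\tau_m$ satisfies $\PP(\tau<\tau_{-1})\le C\e$, where $C$ depends only on $\beta,C_0,T$.

On $[s,\tau]$, the sequences $X^m$ and $\alpha^m$ converge uniformly to limits $\hat X$ and $\hat\alpha$, and $\Sigma^m\to\sigma(\cdot,\hat X)$ uniformly. Moreover,
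\[
|\hat X-X^0|\le2\e,\qquad|\hat\alpha-\alpha^0|\le\sum_m\e_m^\gamma\le C\e^\gamma.
\]
For small $\e$, therefore, $\hat\alpha$ is $A$-valued and $(B,\hat X,\hat\alpha)$ is a strong solution up to time $\tau$.

{\it Step 3: continuation.} On $\{\tau<T\}$, repeat Step 2 from $(\tau,\hat X_\tau)$. This time take $\alpha^0\equiv a_0$ and the Euler scheme $\Sigma^0_t=\sigma(t,X^0_{\tau+ih})$ for $t\in[\tau+ih,\tau+(i+1)h)$. The coefficients are bounded, so for a small deterministic $h$ the new $\tau_{-1}$ equals $T$ with conditional probability at least $3/4$. If $C\e\le1/4$, the new attempt reaches $T$ with conditional probability at least $1/2$. Repeating this, we a.s.\ reach $T$ after finitely many attempts, and obtain a strong solution on $[s,T]$. By \eqref{approx} and the bounds for the first attempt,
\[
\E[g(\hat X_T)]\ge\E[g_\e(X_T)]-\e-C\e.
\]
The right side tends to $\E[g(X_T)]$ as $\e\to0$.
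\end{proof}

Proposition \ref{full}, Example \ref{ex1} (a) and Remark \ref{pad} together give the following.

\begin{corollary}
Let $n\ge1$ and $A=[-1,1]^n$. Consider the systems $dX_t=\alpha_tdt+\sigma(t,X_t)dB_t$ in which $\sigma$ is uniformly non-degenerate and has modulus $r^\beta$. If $1/2<\beta\le1$, then $v^o=v^c$ for every bounded continuous $g$. If $0<\beta<1/2$, there is such a system for which $v^o<v^c$ everywhere on $[0,T)\times\R^n$, with $g(x)=\cos x_1$.
\end{corollary}

\begin{remark}
At $\beta=1/2$ there is no gap when $n=1$, by Proposition \ref{suff}. We leave this borderline case open for $n\ge2$.
\end{remark}

\end{document}
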